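\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\Aut}{\mathrm{Aut}}

\begin{document}

\title{Polynomial Delay Isomorph Elimination for Binary Relations
under Nested Cardinality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A configuration problem usually has many solutions that differ only by the names
of their objects. Grandcolas, Henocque and Prcovic showed how to avoid these
copies when configurations are trees and cardinalities are bounded from above
only. We treat binary relations that may share components and form cycles, with
minimal and maximal cardinalities on disjoint or nested groups of relations.
When the number of objects of each type is given (in unary), one solution per
isomorphism class can be listed with deterministic polynomial delay. The memory
used is proportional to the output, up to a polynomial factor. It can be made
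polynomial when cardinalities are bounded by a constant. In particular, the
unlabeled graphs with any given degree sequence, including the regular graphs of
any degree, can be listed with polynomial delay.
\end{abstract}

\section{Introduction}

To configure a product is to take objects from a catalog and to connect them as
the catalog permits. In a computer room, for instance, every machine sits in one
rack, uses one or two printers, and is cabled to exactly three other machines.
Such rules never tell apart two objects of the same type. A solver therefore
meets each valid product many times, under different numberings. One would like
to see each product once, and to wait only a polynomial time for the next.

Grandcolas, Henocque and Prcovic \cite{GHP} isolated the structural part of this
question. They represent configurations by typed trees, called T-trees, and
prove that every canonical T-tree can be grown one leaf at a time through
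canonical T-trees. A search may thus discard all the others. The result has two
restrictions. Every relation must be a composition, so that a printer cannot be
shared, and minimal cardinalities are left out. Later work \cite{HKP} gives
further polynomial time pruning tests, which remove large redundant parts of the
search space.

Once components are shared, configurations are as hard to compare as graphs. The
general methods of Read \cite{Read} and McKay \cite{McKay} then need a
canonicity test or a canonical form. Canonical forms can be computed in
polynomial time for bounded degree \cite{BL}, and in quasipolynomial time in
general \cite{Babai}. The bound $n^{o(\log n)}$ recently announced for
isomorphism testing \cite{GI26} is still superpolynomial.

Polynomial delay is nevertheless known in some cases. Goldberg \cite{Goldberg}
obtains it, with polynomial space, for the class of all graphs. Ramon and
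Nijssen \cite{RN} obtain it for monotone classes, such as those closed under
subgraphs, by storing the graphs already listed. Minimal cardinalities destroy
this closure, and partial configurations can then outnumber solutions by an
exponential factor.

The basic example is that of graphs with prescribed degrees. The generators of
Gr\"uner, Laue and Meringer \cite{GLM,Meringer} are fast in practice, but we
know of no polynomial bound on their delay. The best general bounds that we can
derive from earlier work come from exploring the graphs by edge exchanges
\cite{Hakimi,Ryser} while storing canonical forms. This gives quasipolynomial
delay, or polynomial delay for bounded degree, with exponential memory in both
cases.

We remove both restrictions of \cite{GHP}. Our problems have binary relations, a
given number of objects of each type, and lower and upper cardinality bounds on
disjoint or nested groups of relations. Types, relations and bounds are all part
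of the input. We list the solutions up to isomorphism with polynomial delay,
using memory that grows with the output (Theorem~\ref{main}). For bounded
cardinalities, polynomial delay and polynomial space are achieved together
(Theorem~\ref{space}). To our knowledge, both results are new even for degree
sequences.

The new ingredient is an isomorphism invariant descent. It leads from any
solution to one that is coded by a forest, in polynomially many steps, and it
passes through solutions only. Several of the other ingredients are borrowed.
Splitting by degrees until a regular problem is reached is the idea of colour
refinement, and is used for generation in \cite{GLM}. The forests at which we
stop, and the obstacles met on the way, parallel the description of the graphs
identified by colour refinement \cite{AKRV,KSS}. Recognizing an object through
stored isomorphisms of simpler objects is the principle of Schmalz's ladder game
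\cite{Schmalz} and of \cite{RN}.

Section 2 defines structural problems. Section 3 codes their solutions by those
of simpler problems, and Section 4 assembles these codings into the descent.
Section 5 contains the algorithms, the two theorems and their applications.
Section 6 counts partial configurations and examines the hypotheses. Section 7
concludes.

\section{Structural problems, and their configurations}

\begin{definition}[syntax]
A \emph{structural problem} consists of:
\begin{itemize}
\item an ordered list of \emph{types}, each with its number of objects;
\item an ordered list of \emph{relations}. A relation is either \emph{directed}
from a type $A$ to a type $B$, possibly equal to $A$, or \emph{symmetric} on a
type $A$. A directed relation has two \emph{ports}, a source port at $A$ and a
target port at $B$. A symmetric relation has one port, at $A$;
\item a set of \emph{constraints} $(A,S,l,u)$, where $S$ is a set of ports at
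the type $A$ and $l,u$ are integers. The port sets of two constraints on the
same type must be disjoint or nested.
\end{itemize}
The \emph{size} of the problem is its total number of objects, relations and
constraints.
\end{definition}

Types without objects are deleted, together with their relations. In a problem
of size $n$, all bounds may be taken to be $O(n^2)$.

\begin{definition}[semantics]
A \emph{configuration} interprets the types by disjoint sets of objects of the
given sizes. It interprets a directed relation by a subset of $A\times B$, and a
symmetric relation by a set of two-element subsets of $A$. The members of a
relation are its \emph{links}. The \emph{degree} $d_p(x)$ is the number of links
in which the object $x$ occupies the port $p$. A configuration is a
\emph{solution} if
\[ l\le \sum_{p\in S}d_p(x)\le u \]
for every constraint $(A,S,l,u)$ and every $x\in A$.
\end{definition}

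A directed relation from a type to itself may contain loops, and distinct
relations may link the same two objects. Figure~\ref{example} shows a problem in
which only the first relation is a composition.

\begin{figure}[htb]
\begin{center}
\begin{tabular}{|l|p{8.6cm}|}
\hline
types & Rack (4 objects), PC (24 objects), Printer (6 objects)\\
\hline
relations & In, from PC to Rack; Uses, from PC to Printer; Cable, symmetric on
PC\\
\hline
constraints & a PC has one rack, one or two printers, two to four cables, and at
most five printers and cables in all; a rack holds four to eight PCs; a printer
serves three to ten PCs\\
\hline
\end{tabular}
\end{center}
\caption{A problem with shared components and minimal cardinalities}
\label{example}
\end{figure}

Our algorithms are deterministic and run on a random access machine. The
\emph{delay} of an enumeration bounds the time before the first output, between
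two outputs, and after the last one.

We use the following theorem of Edmonds and Johnson \cite{EJ}. Let $M$ be an
integer matrix in which the absolute values in each column sum to at most $2$.
Then one can find in polynomial time an integer solution of $Mx=b$,
$l\le x\le u$, or decide that there is none.

\begin{proposition}\label{feasible}
One can find a solution of a structural problem, or decide that there is none,
in polynomial time. This remains true if individual bounds are added on the
degrees $d_p(x)$.
\end{proposition}
\begin{proof}
Check directly the constraints with an empty port set, merge those with equal
port sets, and add all singletons to the family of port sets of each type. Take
a $0/1$ variable for each possible link. For each object $x$ and each set $S$ in
the family of its type, take a variable $y_{x,S}$ with the required bounds. If
$S=\{p\}$, equate $y_{x,S}$ with the sum of the link variables at port $p$ of
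$x$. Otherwise, equate it with the sum of the $y_{x,S'}$ over the maximal proper
subsets $S'$ of $S$ in the family; these partition $S$. Each variable occurs in
at most two equations, with coefficient $\pm1$, so the theorem applies. \qed
\end{proof}

\section{Isomorphisms}

\begin{definition}
An \emph{isomorphism} between two configurations of a problem is a bijection
between their objects that preserves each type and each relation. We write
$G\cong H$ if there is one, and $\Aut(G)$ for the automorphism group of $G$.
\end{definition}

After renaming, all configurations of a problem have the same objects in each
type. An isomorphism from $G$ to $H$ is then a permutation $\theta$ with
$\theta(G)=H$.

\subsection{Coding configurations}

\begin{definition}[coding]
Let $X$ be a set of solutions of a problem $Q$, closed under isomorphism. A
\emph{coding} of $X$ by a problem $Q'$ is a polynomial time function $c$ from
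$X$ to the solutions of $Q'$ such that:
\begin{description}
\item[(C1)] the isomorphisms $G\to H$ correspond one to one to the isomorphisms
$c(G)\to c(H)$, compatibly with composition, and the correspondence is
computable in polynomial time in both directions;
\item[(C2)] any solution $G'$ of $Q'$ can be \emph{decoded} in polynomial time
into some $G\in X$ with $c(G)\cong G'$.
\end{description}
\end{definition}

A coding thus gives a bijection between the isomorphism classes in $X$ and those
of the solutions of $Q'$.

Most of our codings \emph{subdivide} a type $A$ into new types
$A_1,\dots,A_r$. Each relation is then replaced by its \emph{blocks}, which are
its restrictions to the pairs of resulting types. The blocks of a directed
relation keep their direction. A symmetric relation on $A$ gives a symmetric
relation on each $A_i$, and a directed one from $A_i$ to $A_j$ for $i<j$. At
each resulting type, an old port is replaced by a set of new ports, and distinct
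old ports by disjoint sets. We make this substitution in the constraints. Their
meaning is unchanged, and their port sets remain disjoint or nested.

\begin{definition}[regular problem]
A port $p$ at $A$ is \emph{fixed} if there is a constraint $(A,\{p\},d,d)$. A
problem is \emph{regular} if it has a solution and all its ports are fixed.
\end{definition}

In a regular problem we keep one such constraint per port and drop the others,
which are redundant. We also drop the relations that have no links.

Let $Q$ be solvable and not regular. Let $p$ be its first port that is not
fixed, at the type $A$. The \emph{profile} of a solution is the non-increasing
list of the degrees $d_p(x)$, $x\in A$. For each profile $\delta$ that occurs,
define $Q_\delta$ by subdividing $A$ into one part for each value in $\delta$,
of size the multiplicity of that value. On each part, add the constraint that
the ports replacing $p$ have this value as their total degree.

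\begin{proposition}\label{profiles}
The solutions of $Q$ with profile $\delta$ are coded by $Q_\delta$. The profiles
that occur can be listed with polynomial delay and space.
\end{proposition}
\begin{proof}
The coding sorts the objects of $A$ by their degree at $p$, which every
isomorphism preserves. Decoding merges the parts.

Write $A=\{x_1,\dots,x_m\}$. Since these objects are interchangeable, a list
$\delta_1\ge\dots\ge\delta_j$ begins some profile if and only if there is a
solution with $d_p(x_i)=\delta_i$ for $i\le j$ and $d_p(x_i)\le\delta_j$ for
$i>j$. Proposition~\ref{feasible} decides this. The profiles are therefore the
leaves of a backtrack search of depth $m$ that has no dead ends. \qed
\end{proof}

\subsection{From regular problems to forests}

In a regular problem, a \emph{map} is a directed relation with source degree
$1$. It is interpreted by a function whose fibres all have the same size. A
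\emph{pentagon} is a symmetric relation of degree $2$ on five objects. It is
interpreted by a $5$-cycle.

\begin{definition}[forest problem]
A regular problem is a \emph{forest problem} if every relation is a pentagon or
a map to a strictly smaller type, and no type carries more than one of the
following ports: the source port of a map, the port of a pentagon.
\end{definition}

A solution of such a problem is a collection of typed trees, as in \cite{GHP},
some of whose roots are arranged in $5$-cycles.

\begin{proposition}\label{forest}
Any two solutions of a forest problem are isomorphic. An isomorphism between
them, and generators of their automorphism groups, can be computed in polynomial
time.
\end{proposition}
\begin{proof}
Treat the types by increasing size, and extend the isomorphism to one type at a
time. If the type is the source of a map, its target has been treated, and we
choose any bijections between corresponding fibres. If it carries a pentagon, we
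choose any isomorphism of the two cycles. Otherwise we choose any bijection.
Every sequence of choices gives an isomorphism, and every isomorphism arises in
this way.

In particular, the automorphisms that fix all earlier types pointwise induce on
the next type a product of symmetric groups, or the dihedral group of order
$10$. Extend generators of each of these groups to automorphisms. Together they
generate the automorphism group. \qed
\end{proof}

Two solutions of a regular problem are \emph{neighbours} if they differ in at
most ten links. A solution has polynomially many neighbours, and they can be
listed in polynomial time.

We also need a measure of progress. In any configuration, give weight $1$ to the
links of a directed relation whose source degrees are all at most $1$, and
weight $6$ to all other links. The \emph{weight} of the configuration is the sum
of these weights. Subdividing a type never increases it.

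\begin{proposition}\label{rules}
Let $Q$ be a regular problem that is not a forest problem. One can compute a
problem $Q'$ in polynomial time, call certain solutions of $Q$ \emph{tidy}, and
give every solution of $Q$ a \emph{score}, so that:
\begin{enumerate}
\item tidiness and score are isomorphism invariant and computable in polynomial
time, and the score is a polynomially bounded non-negative integer;
\item every untidy solution has a neighbour of greater score;
\item the tidy solutions are coded by $Q'$, and the coding strictly decreases
the weight.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the following edge exchange. In a graph, let $w,w'$ have equal degrees,
and let $y\notin\{w,w'\}$ be adjacent to $w$ and not to $w'$. Then some
$z\notin\{w,w'\}$ is adjacent to $w'$ and not to $w$. To \emph{transfer $y$ from
$w$ to $w'$} is to replace $wy,w'z$ by $w'y,wz$. This preserves all degrees. It
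also preserves a bipartition in which $w,w'$ are on the same side.

We apply the first of the eight rules below that fits $Q$, to the first relation
or pair of relations that it fits. This choice depends only on $Q$. Some scores
are written as tuples of at most three polynomially bounded integers, compared
lexicographically; they are read as integers in a large enough base. A maximum
over the empty set is zero, and the score is zero when all solutions are tidy.
The relations that a rule does not mention are only subdivided as needed.

\medskip\noindent
\emph{Rule 1: a relation holds more than half of its possible links.}
All solutions are tidy, and the code complements the relation. If the relation
is a map, its target has one object and the complement is empty. Otherwise links
of weight $6$ are replaced by fewer links. The weight decreases in both cases.

\medskip\noindent
\emph{Rule 2: a directed relation from $A$ to $B$ is not a map.}
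View it as a bipartite graph between disjoint copies of $A$ and $B$, where
sources have degree $a$ and targets have degree $b$. Put
$\lambda=|A|/b=|B|/a$. Since Rule 1 does not fit, $\lambda\ge2$.

A \emph{piece} is a connected component that is complete bipartite. It has $b$
sources and $a$ targets, and every other component is larger. If there are $k$
pieces, the \emph{rest} of the graph has $\lambda-k$ times the size of a piece.
Hence $\lambda-k=0$ or $\lambda-k>1$. Call the solution tidy if $\lambda-k<2$.
In that case $k$ depends only on $Q$: it is $\lambda$ if $\lambda$ is an
integer, and $\lfloor\lambda\rfloor-1$ otherwise. Note that then $k\ge1$ and
$\lambda<3k$.

For a source $v$, let $T(v)$ be the set of sources whose neighbourhood equals
$N(v)$. If $v$ is in the rest, then $|T(v)|<b$. The score is $k$, followed by
the maximum of
\[ \bigl(|T(v)|,\ |N(v)\cap N(v')|\bigr) \]
over the sources $v,v'$ in the rest with $v'\notin T(v)$.

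Suppose the solution untidy, and take a maximizing pair $v,v'$. Choose
$y\in N(v)\setminus N(v')$ and $x\in N(v')\setminus N(v)$. Since $|T(v)|<b$, the
target $y$ is adjacent to a source $w\notin T(v)$, and $w\ne v'$. Suppose that
$w$ is adjacent to $x$. The rest has at least $2b>|T(v)|+b$ sources, so one of
them, $w'$, is outside $T(v)$ and not adjacent to $x$. In particular $w'\ne v'$.
Transfer $x$ from $w$ to $w'$. In either case $w$ is now adjacent to $y$ and not
to $x$, and we replace $v'x,wy$ by $v'y,wx$.

At most eight links have changed. The pieces and the neighbourhoods of the
members of $T(v)$ are untouched, and $|N(v)\cap N(v')|$ has grown. So $k$ has
grown, or else $T(v)$ has grown, or else the same pair gives a greater third
entry. The score has increased.

To code a tidy solution when $A=B$, first move the target port to a new copy of
$A$, which we call $B$, and tie this copy to $A$ by a bijective map. In all
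cases, subdivide $A$ and $B$ into the objects in pieces and those in the rest.
Keep only the block of the relation on the rest. Create a type with one object
per piece, and two maps sending the sources and the targets of each piece to
that object. These sizes and degrees define $Q'$.

To decode, link each source to each target with the same image, and undo the
subdivision and the copy. No further piece can occur in the remaining block. If
that block is not empty, its size is strictly between one and two pieces, and
removing a piece would leave a component that is too small. Finally, the coding
removes weight $6kab$ and adds at most $k(a+b)+|A|\le5kab$.

\medskip\noindent
The next two rules rest on the following claim.

\smallskip\noindent
\emph{Claim. In a $d$-regular graph, let $K$ be a set of at most $d+1$ vertices
that is not a clique, and let the set $L$ of the other vertices have at least
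$d+1$ elements. By changing at most eight pairs, one can add an edge inside $K$,
remove none there, and preserve all degrees.}

\smallskip
Take non-adjacent $x,y\in K$. Each is adjacent to at most $d-1$ vertices of $K$,
so there are edges $xx'$ and $yw$ with $x',w\in L$. The vertex $x'$ is adjacent
to at most $d-1$ vertices of $L$, so some $w'\in L\setminus\{x'\}$ is not
adjacent to it. If $w'$ is not adjacent to $y$, transfer $y$ from $w$ to $w'$.
This keeps the edge $xx'$ and does not create $x'w'$. Now replace $xx',yw'$ by
$xy,x'w'$. Every changed pair other than $xy$ meets $L$, which proves the claim.

Call \emph{$s$-fan} a set $K$ of $s$ vertices, one of which is adjacent to all
the others, and let $e(K)$ be its number of edges. For $s\in\{d,d+1\}$, the
$s$-fans of a $d$-regular graph can be listed in polynomial time. A fan is still
a fan after the claim is applied to it.

\medskip\noindent
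\emph{Rule 3: a symmetric relation on $A$ has degree $d$, and $|A|\ge2d+2$.}
A piece is now a component that is a clique, on $d+1$ vertices. Put
$\lambda=|A|/(d+1)$, and define $k$, the rest and tidiness as in Rule 2. The
score is $k$, followed by the maximum of $e(K)$ over the $(d+1)$-fans of the
rest. None of these fans is a clique. In an untidy solution the rest has at
least $2d+2$ vertices, so the claim, applied in the rest to a maximizing fan,
increases the score.

The code subdivides $A$, keeps the block on the rest, and replaces each piece by
a new object to which its vertices are mapped. Decoding is justified as in
Rule 2. The weight of a piece falls from $3d(d+1)$ to $d+1$.

\medskip\noindent
If Rules 1 and 3 do not fit, a symmetric relation of degree $d$ has exactly
$2d+1$ vertices, so $d$ is even. For $d=2$ it is a pentagon.

\medskip\noindent
\emph{Rule 4: a symmetric relation on $A$ has degree $d\ge4$, and $|A|=2d+1$.}
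For a $d$-fan $K$, let $L=A\setminus K$, and let $L_1$ be the set of vertices of
$L$ adjacent to some vertex of $K$. The score is the maximum of $(e(K),|L_1|)$.
The solution is tidy if its score is $\bigl(\binom d2,d\bigr)$.

Take a maximizing $K$. If it is not a clique, the claim increases the score. If
it is a clique, each of its vertices has exactly one edge to $L$, so
$|L_1|\le d$. If $|L_1|<d$, some $w\in L$ has at least two edges to $K$ and some
$w'\in L$ has none. Transferring a vertex of $K$ from $w$ to $w'$ then increases
$|L_1|$ and leaves $K$ a clique.

In a tidy solution, $K$ is matched with $L_1$. By the degrees, the single vertex
of $L\setminus L_1$ is adjacent to all of $L_1$, and the non-edges inside $L_1$
form a perfect matching. Conversely, every graph of this form is $d$-regular,
and $K$ is its only clique of size $d$. Indeed a clique inside $L$ has at most
$d/2+1<d$ vertices, and a clique meeting both $K$ and $L$ has two. The code
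subdivides $A$ into $K$, $L_1$ and $L\setminus L_1$. It replaces the relation by
the bijective map $K\to L_1$ and by the matching of non-edges on $L_1$. The
weight falls from $3d(2d+1)$ to $4d$.

\medskip\noindent
\emph{Rule 5: a type carries two pentagons.}
A solution is tidy, with score $1$, if they are equal. Otherwise its score is
$0$, and replacing the second by the first changes at most ten links. The code
deletes the second.

\medskip\noindent
\emph{Rule 6: a map $f$ goes from a type to itself.}
It is a permutation. The score is its number of fixed points, and the solution
is tidy if $f$ is the identity. If $f(x)\ne x$, exchanging the images of $x$ and
$f^{-1}(x)$ increases the score. The code deletes $f$.

\medskip\noindent
\emph{Rule 7: a map $f$ is a bijection between distinct types $A$ and $B$.}
All solutions are tidy. The code identifies each $x\in A$ with $f(x)$, deletes
$f$, and moves the other ports of $A$ to $B$. Decoding makes a copy of $B$ and
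moves these ports back. An isomorphism of the codes extends to $A$ in exactly
one way, through $f$.

\medskip\noindent
\emph{Rule 8: two maps $f:V\to A$ and $g:V\to B$ have the same source.}
Name them so that their fibre sizes $a$ and $b$ satisfy $a\le b$. Since Rules 6
and 7 do not fit, $a\ge2$ and $V\notin\{A,B\}$. Put $q=\lfloor b/a\rfloor$. Call
$x\in A$ \emph{settled} if $g$ is constant on $f^{-1}(x)$. Call $y\in B$
\emph{full} if $g^{-1}(y)$ contains $q$ fibres of $f$. The solution is tidy if
every $y$ is full. The score is the number of settled objects, followed by the
maximum of $|f^{-1}(x)\cap g^{-1}(y)|$ over unsettled $x$ and non-full $y$.

If $y$ is not full, $g^{-1}(y)$ has at least $b-(q-1)a\ge a$ elements whose
image under $f$ is unsettled. An untidy solution therefore has a maximizing pair
$(x,y)$. At most $a-1$ of these elements lie in $f^{-1}(x)$. So there is $v$
with $g(v)=y$ such that $f(v)$ is unsettled and differs from $x$. There is also
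$u\in f^{-1}(x)$ with $g(u)\ne y$. Exchange $g(u)$ and $g(v)$. The fibres of the
settled objects are untouched. Either a new object becomes settled, or the
settled and the full objects are the same as before and the pair $(x,y)$ gives a
greater second entry.

In a tidy solution, the set $A'$ of settled objects has size $q|B|$. Put
$V'=f^{-1}(A')$, $A''=A\setminus A'$ and $V''=V\setminus V'$. The code
subdivides $A$ and $V$ accordingly, and keeps $f$ as two maps $V'\to A'$ and
$V''\to A''$. It keeps $g$ on $V''$, where the fibres have size $b-qa$. It
replaces $g$ on $V'$ by the map $g':A'\to B$ with $g=g'\circ f$, whose fibres
have size $q$. (If $A=B$, then $a=b$ and $A'=A$, so nothing is subdivided.)
Decoding puts $g=g'\circ f$ on $V'$. No object of $A''$ is then settled, because
$b-qa<a$. The weight falls by at least $(a-1)|A'|>0$.

\medskip
In each rule, the sizes and degrees of $Q'$ depend only on $Q$, and we have
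described the decoding required by (C2); for Rules 1, 5 and 6 it simply restores
the relation. Condition (C1) was checked for Rule 7. In the other rules, the
parts, new objects and new links are defined from the solution without any
choice. Every isomorphism therefore extends to the codes, and uniquely, since
each new object is determined by its links to old ones. Conversely, the solution
is defined from its code without any choice, so an isomorphism of codes
restricts to an isomorphism of solutions.

It remains to see that some rule fits. Suppose that none does. Then every
relation is a pentagon, or a map whose fibres and target all have at least two
elements. A type is the source of at most one map and carries at most one
pentagon. It cannot do both, since $5$ is prime. So $Q$ is a forest problem,
contrary to the hypothesis. \qed
\end{proof}

\section{Enumerating configurations}

Fix a solvable structural problem $P$ of size $n$.

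\begin{definition}[problem tree]
The \emph{problem tree} has root $P$. The children of a node $Q$ that is not
regular are the problems $Q_\delta$ of Proposition~\ref{profiles}. A forest
problem is a leaf. Any other regular problem has one child, the problem $Q'$ of
Proposition~\ref{rules}. Nodes are named by their path from the root.
\end{definition}

Every node is solvable, since a solution of maximal score is tidy. A solution
$G$ of $P$ can be coded repeatedly. This gives its \emph{trace}
$(P,G),(Q_1,G_1),(Q_2,G_2),\dots$, which runs down a branch of the tree. The
trace stops at a \emph{reduced pair}, that is, a pair $(Q,G')$ in which $Q$ is a
leaf or $G'$ is untidy.

By (C1), isomorphic solutions follow the same branch, with isomorphic codes.
Conversely, two solutions whose traces contain isomorphic codes at the same node
are isomorphic. By (C2), any solution of any node decodes into a solution of $P$
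whose trace contains an isomorphic copy of it.

\begin{proposition}\label{tree}
The depth of the problem tree and the sizes of its nodes are polynomial in $n$.
Its leaves can be listed with polynomial delay and space.
\end{proposition}
\begin{proof}
Take a path from the root, and a solution of $P$ whose trace follows it. This
solution has weight $w\le6n^3$. The weight never increases along the trace, and
it decreases at each rule. So at most $w$ rules are applied, and each adds at
most $w$ objects. A regular problem on the path thus has at most $n+w^2$
objects, $w$ relations and $2w$ constraints. Its size and that of its child are
polynomial in $n$.

Now consider a run of consecutive profile steps. It starts at $P$ or at the
child of a regular problem, with $m$ objects and $r$ relations, say. Every later
relation in the run is a block of one of these, so there are at most $2rm^2$
ports. A step with a non-constant profile increases the number of types, which
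happens fewer than $m$ times. A step with a constant profile subdivides nothing
and fixes a port. The run therefore has at most $m(2rm^2+1)$ steps. Each step
adds at most $m$ constraints, and a constraint has at most $m$ copies at any
later time. Sizes thus remain polynomial in the run. There are at most $w+1$
runs, which bounds the depth.

The children of a node can be listed with polynomial delay and space, and every
node other than a forest problem has a child. A depth first traversal lists the
leaves as required. \qed
\end{proof}

It follows that traces and decodings take polynomial time, and that the
isomorphism classes of solutions of $P$ correspond one to one to those of
reduced pairs.

Let $D$ and $M$ be polynomial bounds on the depth and on the scores. Give score
$0$ to the solutions of the nodes where no score was defined. If $Q$ has depth
$j$ and $G$ has score $s$, the \emph{rank} of $(Q,G)$ is
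\[ (D-j)(M+1)+(M-s). \]
This is an isomorphism invariant non-negative integer, smaller than
$\rho=(D+1)(M+1)$. It decreases when $G$ is coded, and when $G$ is replaced by a
neighbour of greater score. The \emph{height} of a solution of $P$ is the rank
of its reduced pair.

\begin{definition}[seed, successor]
A \emph{seed} is a solution of $P$ whose trace reaches a leaf. The
\emph{successors} of a solution $H$ of $P$ are obtained by taking a pair
$(Q,H')$ of its trace with $Q$ regular, and decoding a neighbour of $H'$ into a
solution of $P$.
\end{definition}

By Proposition~\ref{forest}, there is exactly one class of seeds for each leaf.
The successors of $H$ can be listed in polynomial time, and the set of their
classes depends only on the class of $H$. The next statement takes the place of
the connectivity result of \cite{GHP}.

\begin{proposition}\label{connected}
From a solution $G$ of $P$ that is not a seed, one can compute in polynomial
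time a solution $\pi(G)$ of smaller height, such that $G$ is isomorphic to a
successor of $\pi(G)$.
\end{proposition}
\begin{proof}
Let $(Q,G')$ be the reduced pair of $G$. Since $G'$ is untidy, it has a
neighbour of greater score. Take the first one, $H'$, and let $\pi(G)$ be its
decoding. The trace of $\pi(G)$ contains a pair $(Q,H'')$ with $H''\cong H'$.
The height of $\pi(G)$ is at most the rank of this pair, which is smaller than
that of $(Q,G')$. Moreover $G'$ is isomorphic to a neighbour of $H''$, whose
decoding is isomorphic to $G$. \qed
\end{proof}

\begin{corollary}\label{complete}
Consider a search that starts from one seed per leaf, and generates the
successors of just one solution in each class that it meets. It reaches every
class of solutions, and it generates only solutions.
\end{corollary}
\begin{proof}
Successors are solutions by definition. That every class is reached follows from
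Proposition~\ref{connected}, by induction on the height. \qed
\end{proof}

\section{Algorithms}

The search must recognize the classes that it has already met. The function
\emph{Identify} of Figure~\ref{identify} does this without a general isomorphism
test. It is an on-demand form of the bookkeeping of \cite{Schmalz,RN}.

For each node $Q$ that has been visited, we store pairwise non-isomorphic
solutions of $Q$, called \emph{representatives}, with generators of their
automorphism groups. We also store a dictionary. Its keys are solutions of $Q$,
and each entry gives an isomorphism from its key to a representative. With
tries, an access takes polynomial time whatever the number of entries.

We use two standard facts \cite{Seress}. A generating set of a permutation group
of degree $m$ can be reduced to at most $m^2$ elements in polynomial time; we
always do so. Given generators of a group acting on a set, one can compute the
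orbit of a point, a group element taking the point to each member of the orbit,
and generators of its stabilizer. If the action is computable in polynomial
time, this takes time polynomial in the input and in the length of the orbit.

\begin{figure}[htb]
\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}\small
function \textbf{Identify}$(Q,G)$\\
\{\emph{returns a representative $G^*$ of $Q$ and $\theta_G$ with
$\theta_G(G)=G^*$}\}
\begin{enumerate}
\item \textbf{$Q$ is a leaf.} If $Q$ has no representative, \emph{discover}
$(Q,G)$ and make $G$ the representative. Obtain the generators and the
isomorphism from Proposition~\ref{forest}.
\item \textbf{$G$ has a code $c(G)$ in a child $Q'$.} Let
$(R,\psi):=\mathrm{Identify}(Q',c(G))$.
\begin{enumerate}
\item If $R$ is marked with a pair $(G_0,\psi_0)$, return $G_0$ and the
isomorphism that corresponds to $\psi_0^{-1}\psi$ by (C1).
\item Otherwise mark $R$ with $(G,\psi)$. Obtain $\Aut(G)$ from
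$\psi^{-1}\Aut(R)\psi$ by (C1). Make $G$ a representative and return it with the
identity.
\end{enumerate}
\item \textbf{$G$ is untidy.} Let $U(G)$ be the set of its neighbours of greater
score. For the first $H\in U(G)$, let
$(H^*,\theta_H):=\mathrm{Identify}(Q,H)$.
\begin{enumerate}
\item If $\theta_H(G)$ is a key, with isomorphism $\tau$ to $G_0$, return
$(G_0,\tau\theta_H)$.
\item Otherwise \emph{discover} $(Q,G)$. Compute
$(H^*,\theta_H):=\mathrm{Identify}(Q,H)$ for all other $H\in U(G)$. For each
$H\in U(G)$, enter every member of the orbit of $\theta_H(G)$ under $\Aut(H^*)$
as a key, with an isomorphism to $G$. Compute $\Aut(G)$. Make $G$ a
representative and return it with the identity.
\end{enumerate}
\end{enumerate}
To \emph{discover} $(Q,G)$ is to decode $G$ into a solution of $P$, and to
append this solution to a global list $\Lambda$.
\end{minipage}}
\end{center}
\caption{The function \emph{Identify}}
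\label{identify}
\end{figure}

\begin{proposition}\label{correct}
Identify is correct, and each call takes polynomial time apart from its nested
calls. The members of $\Lambda$ are pairwise non-isomorphic at all times. After
a call on $(P,G)$, the list $\Lambda$ contains a solution isomorphic to $G$.
\end{proposition}
\begin{proof}
Nested calls have strictly decreasing ranks. So the recursion terminates, and
two calls on isomorphic pairs are never open together. We argue by induction on
the order in which calls return.

Case 1 is Proposition~\ref{forest}. In case 2, a representative isomorphic to
$G$ would have been created in case 2(b), with a code isomorphic to $R$, and
would have marked $R$. Both branches are thus correct, by (C1).

In case 3, if the key is found, the answer is clearly correct. Conversely,
suppose that there is a representative $G_0=\sigma(G)$. It is untidy, so it was
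created in case 3(b). Since the score is invariant, $\sigma(H)\in U(G_0)$. At
that time $\sigma(H)$ was sent by some $\theta_0$ to the unique representative
$H^*$ of its class. The permutation $\theta_H\sigma^{-1}\theta_0^{-1}$ lies in
$\Aut(H^*)$, and it takes $\theta_0(G_0)$ to $\theta_H(G)$. So $\theta_H(G)$ was
entered as a key. Case 3(b) therefore occurs exactly when the class of $G$ is
new.

The orbit of $\theta_H(G)$ under $\Aut(H^*)$ consists of neighbours of $H^*$.
It has polynomial length, so the keys and their isomorphisms are computed in
polynomial time.

To compute $\Aut(G)$, note that this group acts on $U(G)$, and fix $F\in U(G)$.
An automorphism $\sigma$ of $G$ can take $F$ to $H$ only if $F^*=H^*$. In that
case $\sigma\mapsto\theta_H\sigma\theta_F^{-1}$ is a bijection from these
automorphisms to the elements of $\Aut(F^*)$ that take $\theta_F(G)$ to
$\theta_H(G)$. For $H=F$, the orbit computation thus gives generators of the
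stabilizer of $F$ in $\Aut(G)$. For each other $H$, it gives an automorphism
taking $F$ to $H$ whenever there is one. Together these generate $\Aut(G)$.

Finally, a reduced pair is discovered exactly when its class is met for the
first time, and a call on $(P,G)$ reaches the reduced pair of $G$. This proves
the statements about $\Lambda$. \qed
\end{proof}

\subsection{Complexity}

Identify is not a polynomial time isomorphism test, since one call may discover
exponentially many classes. But each of them is a class of solutions, which had
to be listed in any case.

\begin{proposition}\label{cost}
At any moment when $q$ calls to Identify have been started from outside and
$|\Lambda|=k$, the total time spent in Identify is at most $n^{O(1)}(q+k)$.
\end{proposition}
\begin{proof}
Join each call to its first nested call. This partitions the calls into chains,
of length at most $\rho$ because ranks decrease. A chain begins with an outside
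call, or with a call made in case 3(b) after a discovery. If $\Delta$ bounds the
number of neighbours of a solution, there are at most $\rho(q+\Delta k)$ calls.
Each takes polynomial time by Proposition~\ref{correct}. \qed
\end{proof}

\begin{theorem}\label{main}
Given a structural problem of size $n$, one can list exactly one solution from
each isomorphism class with delay $n^{O(1)}$. The exponent is an absolute
constant. The memory in use after $i$ outputs is at most $n^{O(1)}(i+1)$.
\end{theorem}
\begin{proof}
Test solvability by Proposition~\ref{feasible}. Then repeat the following step.
If $\Lambda$ has a member that has not been processed, process it by calling
Identify$(P,G)$ on each of its successors $G$. Otherwise take the next leaf from
Proposition~\ref{tree}, decode one of its solutions into a seed $G$, and call
Identify$(P,G)$. Stop when neither is possible. By Corollary~\ref{complete} and
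Proposition~\ref{correct}, the list $\Lambda$ then has exactly one member in
each class.

Consider a moment when $|\Lambda|=k$. At most $k$ members have been taken for
processing. At most $k+1$ leaves have been taken, since distinct leaves give
distinct classes. By Propositions~\ref{tree} and~\ref{cost}, the number of steps
made so far is at most $p(n)(k+1)$, for a fixed polynomial $p$.

We finish with the usual buffering argument (see \cite{CS}). If the search has
made more than $i\,p(n)$ steps, then $|\Lambda|\ge i$. We can therefore output
the $i$-th member of $\Lambda$ after step $i\,p(n)+1$, and output the remaining
members when the search stops. The delay is polynomial, and the memory bound
follows from the time bound. \qed
\end{proof}

A \emph{canonical form} for $P$ is a function $\kappa$ on its solutions such
that $\kappa(G)\cong G$, and $\kappa(G)=\kappa(H)$ whenever $G\cong H$. When one
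is available, the dictionaries are not needed.

\begin{theorem}\label{space}
Suppose that a canonical form for a structural problem of size $n$ is computable
in time $t$ and space $s$. Then its solutions can be listed up to isomorphism
with delay $n^{O(1)}t$ and space $n^{O(1)}+s$. In particular, delay and space
are both polynomial in each of the following cases:
\begin{enumerate}
\item in all solutions, the degrees $d_p(x)$ are at most a fixed constant, on
which the polynomials may depend;
\item in all solutions, the links form a forest when directions are ignored.
\end{enumerate}
\end{theorem}
\begin{proof}
We use reverse search \cite{AF,McKay}. Call $G$ canonical if $\kappa(G)=G$.
Define the parent of a canonical solution $G$ that is not a seed to be
$\kappa(\pi(G))$. By Proposition~\ref{connected}, the canonical solutions form a
forest of depth less than $\rho$, with one root for each leaf of the problem
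tree. The children of $H$ are among the canonical forms of its successors. We
find them by computing these forms, removing repetitions, and keeping those that
are not seeds and have parent $H$. Traverse each tree in preorder, storing only
the lists of children along the current path. This gives the stated bounds.

In case 1, let $d$ be the constant. Replace each object by a path that has one
vertex for the object and then one for each of its ports, coloured by the type
or the port. Replace each link by a vertex of a new colour, joined to the two
port vertices that it occupies. The resulting coloured graph has degree at most
$d+2$, and its isomorphisms correspond to those of the solution. Coloured graphs
of bounded degree have a canonical labeling computable in polynomial time
\cite{BL}. Numbering the objects of each type in the order of this labeling
gives $\kappa$. In case 2, $\kappa$ is given by the polynomial time canonization
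of labeled trees \cite{AHU}. \qed
\end{proof}

\subsection{Applications}

\begin{corollary}
The following can be listed with polynomial delay:
\begin{enumerate}
\item the simple graphs with a given degree sequence, up to isomorphism, and in
particular the $d$-regular graphs on $m$ vertices, with delay $m^{O(1)}$ for all
$d$;
\item the $0/1$ matrices with given row and column sums, up to permutations of
rows and of columns;
\item the graphs that colour refinement does not distinguish from a given graph,
up to isomorphism.
\end{enumerate}
If the degrees or the sums are bounded by a constant, polynomial space suffices.
\end{corollary}
\begin{proof}
For 1, take one symmetric relation, subdivide its type according to the
prescribed degrees, and constrain the total degree in each part. Graph
isomorphisms preserve degrees, hence types. For 2, do the same with a directed
relation from rows to columns.

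For 3, take as types the stable colour classes of the given graph, and fix the
degrees within and between them. Every indistinguishable graph gives a solution.
Conversely, by induction on the rounds of refinement, each object of a solution
receives the colour that its type has in the given graph. So every solution is
indistinguishable from that graph, and graph isomorphisms between solutions
preserve types. Now apply Theorems~\ref{main} and~\ref{space}. \qed
\end{proof}

The problems of \cite{GHP} do not prescribe numbers of objects, but they are
covered too. Suppose that we want their T-trees with at most $m$ nodes. Replace
each type $T$ by types $(T,h)$, one for each depth $h<m$, with a single root
object at depth $0$. Let the composition relations go from depth $h$ to depth
$h+1$, with their maximal cardinalities. At each type of positive depth, require
the target ports to have total degree $1$.

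Order these types by depth. Deleting all objects after a given type leaves a
solution. Hence a choice of sizes for the first types can be completed if and
only if it can be completed by zeros. By Proposition~\ref{feasible}, a backtrack
search without dead ends lists the feasible size vectors of sum at most $m$.
Case 2 of Theorem~\ref{space}, applied to each vector, lists the T-trees up to
isomorphism with polynomial delay and space.

\section{Counting partial configurations, and limits}

A small example shows why the search should stay among solutions. Take two types
of $m\ge3$ objects and one relation between them, with all degrees equal to
$m-2$. The complement of a solution is a union of even cycles. The classes of
solutions therefore correspond to the partitions of $m$ into parts of size at
least $2$, and there are fewer than $2^m$ of them. The subsets of the links of a
single solution already form at least
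\[ \frac{2^{m(m-2)}}{(m!)^2}=2^{m^2-O(m\log m)} \]
classes. Listing the configurations that respect the maximal cardinalities, and
checking the minimal ones afterwards, thus takes time superpolynomial in the
output, even if no class is visited twice.

Three natural extensions of Theorem~\ref{main} fail unless
$\mathrm{P}=\mathrm{NP}$, because polynomial delay would decide whether there is
a first solution.

\begin{proposition}
The existence of a solution is NP-hard to decide under each of the following
changes:
\begin{enumerate}
\item port sets may overlap arbitrarily;
\item the number of objects of each type is only confined to a given interval;
\item solutions are required to be connected.
\end{enumerate}
\end{proposition}
\begin{proof}
For 1 and 2 we reduce from exact cover, and for 3 from Hamiltonian cycle
\cite{Karp}.

For 1, take a type $A$ with one object. For each set, take a type with one
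object and a relation to it from $A$. For each element, require total degree $1$
on the ports at $A$ of the sets that contain it.

For 2, take a type with one object for each element, and a type with zero or one
object for each set. Take a relation with source degree $1$ from each set to
each of its elements. Require total degree $1$ at each element.

For 3, take a type with one object for each vertex and a relation for each edge,
and require total degree $2$ at each type. \qed
\end{proof}

\section{Conclusion}

Shared components and minimal cardinalities do not prevent the complete
elimination of structural isomorphisms. For binary relations with disjoint or
nested cardinality constraints and given numbers of objects, each new class
costs polynomial time. This holds although comparing two solutions is as hard as
graph isomorphism, because the work spent on comparisons produces further
solutions.

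The result is a complexity bound: our polynomials are large, and we have not
tried to reduce them. Constraints that are not structural can be checked on the
output, but the delay bound does not extend to the solutions that pass such a
check. We leave open whether polynomial delay and polynomial space can be
achieved together for unbounded cardinalities, even for regular graphs.

\begin{thebibliography}{99}

\bibitem{AHU}
A.~V. Aho, J.~E. Hopcroft, and J.~D. Ullman.
\newblock {\em The Design and Analysis of Computer Algorithms}.
\newblock Addison-Wesley, 1974.

\bibitem{AKRV}
V.~Arvind, J.~K\"obler, G.~Rattan, and O.~Verbitsky.
\newblock Graph isomorphism, color refinement, and compactness.
\newblock {\em Computational Complexity}, 26, 2017. arXiv:1502.01255.

\bibitem{AF}
D.~Avis and K.~Fukuda.
\newblock Reverse search for enumeration.
\newblock {\em Discrete Applied Mathematics}, 65:21--46, 1996.

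\bibitem{Babai}
L.~Babai.
\newblock Canonical form for graphs in quasipolynomial time.
\newblock In {\em Proceedings of STOC}, 2019.

\bibitem{BL}
L.~Babai and E.~M. Luks.
\newblock Canonical labeling of graphs.
\newblock In {\em Proceedings of STOC}, pages 171--183, 1983.

\bibitem{CS}
F.~Capelli and Y.~Strozecki.
\newblock Geometric amortization of enumeration algorithms.
\newblock arXiv:2108.10208, 2021.

\bibitem{GI26}
Deterministic graph isomorphism in $n^{o(\log n)}$ time.
\newblock Preprint, arXiv:2612.39483, 2026.

\bibitem{EJ}
J.~Edmonds and E.~L. Johnson.
\newblock Matching: a well-solved class of integer linear programs.
\newblock In {\em Combinatorial Structures and Their Applications}, pages
89--92. Gordon and Breach, 1970. See also A.~Schrijver, {\em Combinatorial
Optimization}, Chapter 36, Springer, 2003.

\bibitem{Goldberg}
L.~A. Goldberg.
\newblock Efficient algorithms for listing unlabeled graphs.
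\newblock {\em Journal of Algorithms}, 13:128--143, 1992.

\bibitem{GHP}
S.~Grandcolas, L.~Henocque, and N.~Prcovic.
\newblock Pruning isomorphic structural sub-problems in configuration.
\newblock LSIS Research Report 2003-06-004, arXiv:cs/0306135, 2003.

\bibitem{GLM}
T.~Gr\"uner, R.~Laue, and M.~Meringer.
\newblock Algorithms for group actions: homomorphism principle and orderly
generation applied to graphs.
\newblock In {\em Groups and Computation II}, DIMACS Series 28. AMS, 1997.

\bibitem{Hakimi}
S.~L. Hakimi.
\newblock On realizability of a set of integers as degrees of the vertices of a
linear graph, I and II.
\newblock {\em Journal of the SIAM}, 10 and 11, 1962--1963.

\bibitem{HKP}
L.~Henocque, M.~Kleiner, and N.~Prcovic.
\newblock Advances in polytime isomorph elimination for configuration.
\newblock In {\em Proceedings of CP}. Springer, 2005.

\bibitem{Karp}
R.~M. Karp.
\newblock Reducibility among combinatorial problems.
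\newblock In {\em Complexity of Computer Computations}, pages 85--103. Plenum,
1972.

\bibitem{KSS}
S.~Kiefer, P.~Schweitzer, and E.~Selman.
\newblock Graphs identified by logics with counting.
\newblock In {\em Proceedings of MFCS}, 2015.

\bibitem{McKay}
B.~D. McKay.
\newblock Isomorph-free exhaustive generation.
\newblock {\em Journal of Algorithms}, 26:306--324, 1998.

\bibitem{Meringer}
M.~Meringer.
\newblock Fast generation of regular graphs and construction of cages.
\newblock {\em Journal of Graph Theory}, 30:137--146, 1999.

\bibitem{RN}
J.~Ramon and S.~Nijssen.
\newblock Polynomial-delay enumeration of monotonic graph classes.
\newblock {\em Journal of Machine Learning Research}, 10:907--929, 2009.

\bibitem{Read}
R.~C. Read.
\newblock Every one a winner.
\newblock {\em Annals of Discrete Mathematics}, 2:107--120, 1978.

\bibitem{Ryser}
H.~J. Ryser.
\newblock Combinatorial properties of matrices of zeros and ones.
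\newblock {\em Canadian Journal of Mathematics}, 9:371--377, 1957.

\bibitem{Schmalz}
B.~Schmalz.
\newblock Verwendung von Untergruppenleitern zur Bestimmung von
Doppelnebenklassen.
\newblock {\em Bayreuther Mathematische Schriften}, 31:109--143, 1990.

\bibitem{Seress}
\'A.~Seress.
\newblock {\em Permutation Group Algorithms}.
\newblock Cambridge University Press, 2003.

\end{thebibliography}

\end{document}
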